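\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newenvironment{proof}{\par\noindent\textbf{Proof: }}{\hfill$\square$\par\medskip}

\begin{document}

\title{On the maximum of a Gaussian field with a unique maximum point of variance: a proof by exponential moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} We consider continuous Gaussian fields whose variance has a unique, interior maximum point, at which the correlation is locally stationary and has a scaling limit. We give a short proof of one asymptotic formula for the tail of the maximum, valid for every shape of the variance. The four cases of the theorem of Kobelkov and Piterbarg follow from it, in corrected form, under additional regularity conditions on the variance. Examples show that each of the four is false without some such condition.

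\section{Introduction.}

Exact tail asymptotics for Gaussian maxima are usually obtained by the double sum method of Pickands \cite{pickands}. For a variance with a single maximum point, power behavior near that point is treated in \cite{book} and regular variation in \cite{DHL}. Kobelkov and Piterbarg \cite{KP}, extending the one-dimensional work \cite{KHP}, stated a theorem which assumes almost nothing about the variance. The shortest account of the method that we know is in the survey \cite[Section 2]{DHR}, which deals with power behavior. Novikov \cite{novikov} recently found new regimes for a variance with a product term. Here we give a shorter route to the theorem of \cite{KP}, and repair its statement. We quote the arXiv text of April 2019; we have not seen the later correction \cite{KPR}.

Throughout, $S\subset\R^d$ is the closure of a bounded open neighborhood of $0$, and $X$ is a centered Gaussian field on $S$ with variance $\sigma^2(t)$ and correlation $\rho(s,t)$. Put
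\[
P(K;u)=\Prob\bigl(\sup_{t\in K}X(t)>u\bigr),\qquad f(t)=\tfrac12(1-\sigma^2(t)),
\]
and let $\Psi=1-\Phi$ be the standard normal tail. Vectors are multiplied and divided coordinatewise. The positive constants $c,C$ may change from line to line. The conditions are numbered as in \cite{KP}; the entropy assumption included there in the first one will not be needed.

\begin{condition}\label{C1}
The paths of $X$ are a.s. continuous.
\end{condition}

\begin{condition}\label{C2}
$\sigma(0)=1$, and $\sigma(t)<1$ for $t\ne0$.
\end{condition}

\begin{condition}\label{C3}
For some continuous homogeneous correlation function $r$, with $r<1$ off the origin, $1-\rho(s,t)\sim1-r(t-s)$ as $s,t\to0$, $s\neq t$.
\end{condition}

\begin{remark}\rm
In \cite{KP} this condition is printed with the covariance in place of $\rho$. In that form it contradicts Condition \ref{C2}: if $s\to t\neq0$, the left side tends to $1-\sigma^2(t)>0$ and the right side to $0$. We use the correlation, as do the model field in the proofs of \cite{KP} and the sequel \cite{manifolds}.
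\end{remark}

\begin{condition}\label{C4}
In suitable coordinates there is a vector $q=q(u)$ with positive entries such that $h_u(t):=u^2(1-r(q(u)t))$ converges as $u\to\infty$, uniformly on compact sets, to a function $h(t)$ which is positive for $t\ne0$.
\end{condition}

\begin{condition}\label{C5}
The limit $h_1(t)=\lim_{u\to\infty}2u^2f(q(u)t)\in[0,\infty]$ exists for each $t\in\R^d$.
\end{condition}

Let $\K_0$ and $\K_c$ be the sets of nonzero interior points of $S$ at which $h_1=0$ and $0<h_1<\infty$, respectively.

\begin{condition}\label{C6}
$\K_0$ is a finite disjoint union of $C^2$ manifolds $\K_{0i}$, each of positive dimension and of finite volume in that dimension.
\end{condition}

Let $\chi$ be the continuous Gaussian field on $\R^d$ with $\chi(0)=0$, $\E\chi(t)=-h(t)$ and $\operatorname{var}(\chi(t)-\chi(s))=2h(t-s)$. Our basic result, Theorem \ref{general}, is that under Conditions \ref{C1}--\ref{C4} alone
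\begin{equation}\label{formula}
P(S;u)\sim\Psi(u)\,\E\sup_{t\in S/q(u)}\exp\bigl(\chi(t)-u^2f(q(u)t)\bigr),\qquad u\to\infty .
\end{equation}
Thus it gives the exact asymptotics for every field in the class studied in \cite{KP}.

The theorem of \cite{KP} asserts four more explicit formulas, selected by the dimensions of $\K_0$ and $\K_c$. \emph{These cannot be proved from Conditions \ref{C1}--\ref{C6}: Section \ref{counter} gives a counterexample to each.} In Theorem \ref{main} we deduce them from (\ref{formula}) under added deterministic conditions. In the last case the added condition is also necessary; in the others we claim only sufficiency. We also correct the drift in one constant, and write the density on curved manifolds in a form pointwise equivalent to that of \cite{KP}.

The proof of (\ref{formula}) has two steps. First, convexity turns the tail probability into an exponential moment (Lemma \ref{tail}). The link between the tail of a Gaussian supremum and its Laplace transform is due to Lifshits \cite{lifshits}; we prove the uniform version that we need. Second, the exponential moment is nearly an integral of the same moments over moving windows (Lemma \ref{window}), and in a window the field can be replaced by $\chi$. This step uses a change of measure familiar from \cite{KSH} and \cite{DY}. It contains the only trace of the double sum: a sum over pairs of unit cubes, as in \cite{DHR}, here bounded by one application of H\"older's inequality. We need no conditioning on a high value, no joint excursion probabilities, no Pickands theorem for homogeneous fields, no Slepian or Dmitrovsky inequality and no theory of regular variation. No cases are distinguished until (\ref{formula}) has been proved.

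Three general facts about Gaussian fields are quoted.
\begin{itemize}
\item[(B)] \emph{Borell--TIS inequality} \cite[Theorem 2.1.1]{AT}. If $G$ is centered, separable and a.s. bounded, with variance at most $s^2$, then $m=\E\sup G<\infty$ and $\Prob(\sup G\ge m+y)\le e^{-y^2/2s^2}$ for $y\ge0$.
\item[(D)] \emph{Dudley's bound combined with} (B); see \cite[Fact 2.2]{DHR}. Consider centered continuous Gaussian fields $G$ on compact subsets of $\R^d$ of bounded diameter, each vanishing at some point, with $\E(G(s)-G(t))^2\le C|s-t|^a$ for fixed $C,a>0$. Then $\E e^{2\sup|G|}$ is uniformly bounded, and on a common domain the fields are tight in the uniform norm.
\item[(E)] \emph{Ehrhard's inequality} \cite{ehrhard}, in the following form. If $M$ is the maximum of a continuous Gaussian field on a compact set, with any continuous mean, then $\Phi^{-1}(\Prob(M\le x))$ is concave in $x$.
\end{itemize}

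We begin with two power bounds which follow from Condition \ref{C4}.

\begin{proposition}\label{power}
Under Conditions \ref{C3} and \ref{C4} we have $q(u)\to0$, and there are $a,\varepsilon>0$ such that for all large $u$
\begin{equation}\label{bounds}
h_u(t)\le C|t|^a\ \text{ if }|t|\le1,\qquad h_u(t)\ge c|t|^a\ \text{ if }|t|>1,\ |q(u)t|\le\varepsilon ,
\end{equation}
and $q_i(u)\ge cu^{-2/a}$. Moreover, for some $\kappa\in(0,1)$, every small $x\ne0$ can be written as $q(v)s$ with $\kappa\le|s|\le1$, where $v\to\infty$ as $x\to0$.
\end{proposition}

\begin{proof}
The function $h$ is continuous and $h(0)=0$. Let $e_i$ be the coordinate vectors. If $q_i(u)\ge\eta>0$ along a sequence $u\to\infty$, then $u^2(1-r(\eta e_i))=h_u(\eta e_i/q_i(u))$ stays bounded, which is impossible. So $q(u)\to0$.

There are $\kappa\in(0,1)$ and $u_0$ such that $q_i(v)/q_i(u)\ge\kappa$ whenever $u,v\ge u_0$ and $1/2\le v/u\le2$. Otherwise $h_v(e_i)=(v/u)^2h_u(e_iq_i(v)/q_i(u))$ would tend to $0$ along a sequence. Increase $u_0$ so that $c\le h_v(s)\le C$ for $\kappa\le|s|\le1$ and $v\ge u_0$. Put $\varepsilon=\kappa\min_iq_i(u_0)$ and define $a$ by $\kappa^a=1/4$.

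Let $u\ge u_0$, $x=q(u)t$ and $0<|x|\le\varepsilon$. Put $t_n=x/q(2^nu)$ for the integers $n$ with $2^nu\ge u_0$. The first of the numbers $|t_n|$ is at most $1$, they tend to infinity, and consecutive ratios lie in $[\kappa,1/\kappa]$. Hence $\kappa\le|t_n|\le1$ for some $n$, with $n\ge0$ if $|t|\le1$ and $n<0$ if $|t|>1$. For this $n$,
\[
h_u(t)=4^{-n}h_{2^nu}(t_n)\in[c\kappa^{an},C\kappa^{an}].
\]
Since $|t|\ge\kappa^{n+1}$ in the first case and $|t|\le\kappa^n$ in the second, (\ref{bounds}) follows. Taking $t=\varepsilon e_i/q_i(u)$ and using $h_u\le2u^2$ gives the bound on $q_i$. Finally, $x=q(v)t_n$ with $v=2^nu$, and $v^2(1-r(x))\ge c$ forces $v\to\infty$ as $x\to0$.
\end{proof}

The bounds (\ref{bounds}) pass to $h$. Since $h(s)+h(t)-h(t-s)$ is a limit of covariances, the field $\chi$ exists, and it has a continuous version by Kolmogorov's criterion.

\section{Fields with nearly homogeneous increments}

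Let $Z$ be a continuous Gaussian field on a closed convex set $D\subset\R^d$, with $\E e^{Z(t)}=1$ for all $t$. Suppose that $\gamma(s,t)=\frac12\operatorname{var}(Z(t)-Z(s))$ satisfies
\begin{equation}\label{gamma}
\gamma(s,t)\le C|t-s|^a\ \text{ if }|t-s|\le1,\qquad\gamma(s,t)\ge c|t-s|^a\ \text{ if }|t-s|>1 .
\end{equation}
The field $\chi$ is an example. A \emph{weight} is a bounded function $w\ge0$ on $\R^d$ which vanishes outside a bounded subset of $D$. With $Q_j=j+[0,1)^d$, put
\[
\Lambda_Z(w)=\E\sup_tw(t)e^{Z(t)},\qquad\Lambda=\Lambda_\chi,\qquad\|w\|=\sum_{j\in\mathbb{Z}^d}\sup_{Q_j}|w| .
\]

Passing to the probability measure $e^{Z(s)}d\Prob$ preserves covariances and adds $\operatorname{cov}(Z(t),Z(s))$ to the mean of $Z(t)$. Under this measure $Z-Z(s)$ is therefore distributed as the Gaussian field $Z^s$ with $Z^s(s)=0$, mean $-\gamma(s,\cdot)$ and increment variance $2\gamma$. Hence
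\begin{equation}\label{tilt}
\E F(e^Z)=\E\bigl[e^{Z(s)}F(e^{Z-Z(s)})\bigr]=\E F(e^{Z^s})
\end{equation}
for every measurable functional $F\ge0$ which is positively homogeneous of degree one. As $\chi^s(s+\cdot)$ has the law of $\chi$, \emph{the functional $\Lambda$ is invariant under shifts of $w$.} By the triangle inequality for $\sqrt\gamma$, the first bound in (\ref{gamma}) extends to any bounded range of $|t-s|$. So (D) gives
\begin{equation}\label{moment}
\E\sup_{|t-s|\le T}e^{2Z^s(t)}\le C_T .
\end{equation}

Fix a Lipschitz probability density $\theta$ which vanishes outside the unit ball. For $T\ge1$ define the \emph{windows} $\theta_x(t)=T^{-d}\theta((t-x)/T)$. Note that $\int\theta_x(t)\,dx=1$ for every $t$.

\begin{lemma}\label{window}
For every weight $w$ and every $T\ge1$,
\begin{gather}
c\|w\|\le\Lambda_Z(w)\le C\|w\|,\label{norm}\\
0\le\int\Lambda_Z(w\theta_x)\,dx-\Lambda_Z(w)\le\frac CT\|w\| .\label{local}
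\end{gather}
The constants depend only on $d$, $\theta$ and the constants in (\ref{gamma}).
\end{lemma}

\begin{proof}
For the cubes meeting $D$ choose $t_j\in Q_j\cap D$, and put
\[
w_j=\sup_{Q_j}w,\quad\xi_j=\sup_{Q_j\cap D}we^Z,\quad Z_j=Z(t_j),\quad V_j=\sup_{Q_j\cap D}Z-Z_j .
\]
Then $\xi_j\le w_je^{Z_j+V_j}$. By H\"older's inequality,
\begin{align*}
\E\sqrt{\xi_j\xi_l}&\le\sqrt{w_jw_l}\,\bigl(\E e^{(Z_j+Z_l)/2}\bigr)^{1/2}\bigl(\E e^{Z_j+2V_j}\bigr)^{1/4}\bigl(\E e^{Z_l+2V_l}\bigr)^{1/4}\\
&\le C(w_j+w_l)e^{-\gamma(t_j,t_l)/8}.
\end{align*}
Indeed, the first expectation on the right equals $e^{-\gamma(t_j,t_l)/4}$, and the other two are bounded by (\ref{tilt}) and (\ref{moment}). The second bound in (\ref{gamma}) now yields
\[
\E\,\Xi\le C\|w\|,\qquad\text{where }\ \Xi=\sum_{j,l}(1+|j-l|)\sqrt{\xi_j\xi_l}.
\]
Let $\xi=\max_j\xi_j$, so that $\Lambda_Z(w)=\E\xi\le\E\,\Xi$. Since $w_j\le\E\xi_j$ and $\sum_j\xi_j\le\sqrt\xi\sum_j\sqrt{\xi_j}\le\sqrt{\xi\,\Xi}$, we also have $\|w\|^2\le\E\xi\cdot\E\,\Xi$. This proves (\ref{norm}).

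The left inequality in (\ref{local}) holds because an integral of suprema is at least the supremum of the integrals. For the right one, take a random index $j$ with $\xi_j=\xi$. Then
\[
\sup_tw(t)\theta_x(t)e^{Z(t)}\le\xi\,\theta_x(j)+\sum_l\xi_l\sup_{t\in Q_l}|\theta_x(t)-\theta_x(j)| .
\]
The last supremum is at most $CT^{-d-1}(1+|j-l|)$, and it vanishes for $x$ outside a set of volume $CT^d$. Also $\xi_l\le\sqrt{\xi_j\xi_l}$. So the integral of the right side over $x$ is at most $\xi+C\,\Xi/T$. Take expectations.
\end{proof}

In particular, for any two weights,
\begin{equation}\label{lip}
|\Lambda(v)-\Lambda(w)|\le\Lambda(|v-w|)\le C\|v-w\| .
\end{equation}
The lemma also supplies the Pickands constants. Let $\nu$ denote volume on a subspace or a manifold, in its own dimension. For a linear subspace $L\ne\{0\}$ put $H_T(L)=\int_{L^\perp}\Lambda(\ind_L\theta_y)\,dy$; for $L=\R^d$ this means $\Lambda(\theta_0)$.

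\begin{lemma}\label{constants}
Let $A$ run over bounded convex subsets of $L$ whose inradius in $L$ tends to infinity. Then $\Lambda(\ind_A)/\nu(A)$ has a limit $H(L)\in[c,C]$. Moreover $|H(L)-H_T(L)|\le C/T$, and $H(L)$ is continuous in $L$.
\end{lemma}

\begin{proof}
For $z\in L$ the integral $\int_{L^\perp}\Lambda(\ind_A\theta_{z+y})\,dy$ lies in $[0,H_T(L)]$, by shift invariance. It equals $H_T(L)\ind_A(z)$ unless $z$ is within distance $T$ of the relative boundary of $A$, and such $z$ have volume $o(\nu(A))$. Also $c\nu(A)\le\|\ind_A\|\le C\nu(A)$. By Lemma \ref{window}, all limit points of $\Lambda(\ind_A)/\nu(A)$ lie in $[c,C]$ and within $C/T$ of $H_T(L)$. Let $T\to\infty$. Each $H_T$ is continuous by dominated convergence, hence so is their uniform limit.
\end{proof}

Thus $H(\R^d)$ is the constant $H_q$ of \cite{KP}.

\section{Non-homogeneous Gaussian fields}

\begin{lemma}\label{tail}
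Let $Y$ be a continuous centered Gaussian field of unit variance on a compact set, and let $b$ be a continuous function with $\min b=0$. Put $M=\max(Y-b)$ and $m=\E M$. Then
\[
\Prob(M>u)\sim\Psi(u)\,\E e^{uM-u^2/2}\qquad\text{as }u\to\infty\text{ and }m\to0,
\]
uniformly over all such $Y$ and $b$.
\end{lemma}

\begin{proof}
Let $N$ be standard normal. Then $M$ has the law of $g(N)$, where $g$ is the generalized inverse of $x\mapsto\Phi^{-1}(\Prob(M\le x))$. This $g$ is nondecreasing, and convex by (E). Put $\delta(x)=g(x)-x$. Since $M$ dominates a standard normal variable, $\delta\ge0$. By (B) applied to $Y$, we have $\delta(x)=o(x)$ as $x\to\infty$, so the convex function $\delta$ is nonincreasing. Jensen's inequality gives $\delta(0)\le\E\delta(N)=m$. Using convexity on $[0,u]$ and monotonicity on $[u,\infty)$, we get
\begin{equation}\label{delta}
u\delta(x)\le u\delta(u)+m|x-u|,\qquad x\ge0 .
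\end{equation}

Now
\[
\E e^{uM-u^2/2}=\frac1{\sqrt{2\pi}}\int e^{u\delta(x)}e^{-(x-u)^2/2}\,dx .
\]
Bound this below by Jensen's inequality. Bound it above by (\ref{delta}) for $x\ge0$, and by $g(x)\le m$ for $x<0$. The result is
\[
e^{u\delta(u)}\le\E e^{uM-u^2/2}\le e^{u\delta(u)}\E e^{m|N|}+e^{um-u^2/2},
\]
so $\E e^{uM-u^2/2}\sim e^{u\delta(u)}$.

On the other hand, for $u>m$ we have $\Prob(M>u)=\Psi(v)$, where $v>0$ solves $v+\delta(v)=u$. Here $0\le u-v\le m$, so $0\le u\delta(v)-u\delta(u)\le m^2$ by (\ref{delta}). Therefore
\[
\Psi(v)/\Psi(u)\sim e^{(u^2-v^2)/2}=e^{u\delta(v)-\delta(v)^2/2}\sim e^{u\delta(u)} .
\]
\end{proof}

Define the weight
\[
w_u(t)=e^{-u^2f(q(u)t)}\ \text{ if }q(u)t\in S,\qquad w_u(t)=0\ \text{ otherwise}.
\]

\begin{theorem}\label{general}
Let Conditions \ref{C1}--\ref{C4} hold, and let the closure of $K\subset S$ contain $0$. Then
\[
P(K;u)\sim\Psi(u)\,\Lambda(w_u\ind_{K/q(u)}),\qquad u\to\infty .
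\]
\end{theorem}

\begin{proof}
Neither side changes if $K$ is replaced by its closure, so let $K$ be closed. The compact sets $B_u=\{t\in K:f(t)\le u^{-1/2}\}$ shrink to $\{0\}$. Outside $B_u$ the variance is at most $1-2u^{-1/2}$, so (B) gives $P(K\setminus B_u;u)=o(\Psi(u))$. As $P(B_u;u)\ge\Psi(u)$, it suffices to study $P(B_u;u)$.

Near $0$ put $Y=X/\sigma$, and let $M_u=\max_{B_u}\bigl(Y-u(1/\sigma-1)\bigr)$. Then $P(B_u;u)=\Prob(M_u>u)$, and $0\le\E M_u\le\E\max_{B_u}Y\to0$ by dominated convergence. Lemma \ref{tail} gives
\[
P(B_u;u)\sim\Psi(u)\Lambda_{Z_u}(\tilde w_u),
\]
where
\[
Z_u(t)=uY(qt)-u^2/2,\qquad\tilde w_u(t)=e^{-u^2(1/\sigma(qt)-1)}\ind_{B_u}(qt).
\]
For $Z_u$ we have $\gamma(s,t)=u^2(1-\rho(qs,qt))$. By Condition \ref{C3} and Proposition \ref{power}, it satisfies (\ref{gamma}) on $D=\{t:|qt|\le\varepsilon'\}$ for a small fixed $\varepsilon'$, with constants independent of $u$.

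We next replace $Z_u$ by $\chi$. Fix $T$, and let $u\to\infty$ along a sequence, with points $x=x(u)$ such that $q(u)x\to0$. By Conditions \ref{C3} and \ref{C4}, the mean and covariance of $Z_u^x(x+\cdot)$ converge to those of $\chi$ uniformly on the ball $|t|\le T$. By (D) the fields converge in law in the uniform norm. In a Skorokhod coupling, the uniform integrability given by (\ref{moment}) yields
\[
\E\sup_{|t|\le T}\bigl|e^{Z_u^x(x+t)}-e^{\chi(t)}\bigr|\to0 .
\]
The sequence was arbitrary and $B_u$ shrinks to $\{0\}$. So by (\ref{tilt}), uniformly in $x\in\R^d$,
\[
|\Lambda_{Z_u}(\tilde w_u\theta_x)-\Lambda(\tilde w_u\theta_x)|\le o(1)\sup_t\tilde w_u(t)\theta_x(t).
\]
The integral of the last supremum over $x$ is at most $C\|\tilde w_u\|$. Applying (\ref{local}) to both fields, we obtain
\[
|\Lambda_{Z_u}(\tilde w_u)-\Lambda(\tilde w_u)|\le(C/T+o(1))\|\tilde w_u\| .
\]
Since $T$ is arbitrary, (\ref{norm}) gives $\Lambda_{Z_u}(\tilde w_u)\sim\Lambda(\tilde w_u)$.

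It remains to compare $\tilde w_u$ with $w_u\ind_{K/q}$. We have $f\le1/\sigma-1=f+O(f^2)$ near $0$. Where $f(qt)\le u^{-3/2}$, the two weights differ by a factor $1+O(1/u)$. Elsewhere both are at most $e^{-\sqrt u}$, and only $O(u^{2d/a})$ cubes meet $S/q$. As $\|\tilde w_u\|\ge1$, the difference has norm $o(\|\tilde w_u\|)$. Now use (\ref{lip}) and (\ref{norm}).
\end{proof}

\section{Fields with a unique maximum point of variance: the four cases.}

Conditions \ref{C1}--\ref{C4} are assumed in this section. What is left is to evaluate $\Lambda(w_u)$.

\subsection{Stationary like case.}

Put $L_f(\lambda)=\int_Se^{-\lambda f(t)}dt$; its asymptotics depend only on $f$ near $0$. The proof in \cite{KP} takes for granted that the upper and lower integral sums for $L_f(u^2)$ are equivalent. We make this an assumption, in the following form. Let $\osc_Tw(x)=\sup_{|t-x|<T}|w(t)-w(x)|$.

\begin{condition}\label{C7}
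For every $T$, $\int\osc_Tw_u(x)\,dx=o\bigl(\int w_u(x)\,dx\bigr)$.
\end{condition}

\begin{proposition}\label{stationary}
Under Condition \ref{C7},
\begin{equation}\label{caseS}
P(S;u)\sim H_q\,L_f(u^2)\prod_{i=1}^dq_i(u)^{-1}\,\Psi(u).
\end{equation}
\end{proposition}

\begin{proof}
By shift invariance, $\Lambda(w_u\theta_x)$ differs from $H_T(\R^d)w_u(x)$ by at most $H_T(\R^d)\osc_Tw_u(x)$. Also $\|w_u\|\le\int(w_u+\osc_{\sqrt d}w_u)\sim\int w_u$. So (\ref{local}) and Lemma \ref{constants} give $\Lambda(w_u)=(H_q+O(1/T)+o(1))\int w_u$ for every $T$. Since $\int w_u=L_f(u^2)/\prod_iq_i$, Theorem \ref{general} finishes the proof.
\end{proof}

\subsection{The transition and Talagrand cases.}

Condition \ref{C5} does not detect a thin ridge of the variance which avoids the curves $u\mapsto q(u)t$. One-sided uniformity excludes such ridges.

\begin{condition}\label{C8}
Condition \ref{C5} holds, and $\liminf_{u\to\infty,\,s\to t}2u^2f(q(u)s)\ge h_1(t)$ for every $t\in\R^d$.
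\end{condition}

Let $\mathcal C=\{t\in\R^d:0<h_1(t)<\infty\}$, so that $\K_c$ is the part of $\mathcal C$ inside $S$.

\begin{proposition}\label{transition}
If Condition \ref{C8} holds and $\K_0=\varnothing$, then
\begin{equation}\label{caseP}
P(S;u)\sim P_q\Psi(u),\qquad P_q=\E\sup_{t\in\R^d}e^{\chi(t)-h_1(t)/2}\in[1,\infty).
\end{equation}
If $\K_c\ne\varnothing$, the supremum may be restricted to $\mathcal C$. If in addition $q(u)\mathcal C\subset\mathcal C$ for large $u$, then $P(\K_c;u)\sim P(S;u)$.
\end{proposition}

The drift is $h_1/2$, where \cite{KP} prints $h_1$. The inclusion $q(u)\mathcal C\subset\mathcal C$ is automatic for $q_i(u)=u^{-2/\alpha_i}$, since then $h_1(q(u)t)=u^{-2}h_1(t)$.

\medskip
\begin{proof}
Let $\ell=\liminf_{x\to0}f(x)/(1-r(x))$, attained along a sequence $x_n$. Fix $\eta>0$ such that the closed ball of radius $\eta$ is interior to $S$. Applying Proposition \ref{power} to $x_n/\eta$ and passing to a subsequence, we write
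\begin{equation}\label{shell}
x_n=q(v_n)s_n,\qquad v_n\to\infty,\qquad s_n\to s,\qquad0<|s|\le\eta .
\end{equation}
Conditions \ref{C4} and \ref{C8} give
\begin{equation}\label{ell}
\ell\ge\frac{h_1(s)}{2h(s)}>0 .
\end{equation}
Hence $w_u(t)\le e^{-c|t|^a}$ for $|t|>1$ and large $u$. For $qt$ in a small fixed ball this follows from (\ref{bounds}). On the rest of $S/q$ it follows from $f(qt)\ge c$ and $|t|^a\le Cu^2$. Thus $\|w_u\ind_{\{|t|>R\}}\|\to0$ as $R\to\infty$, uniformly in large $u$, and the same holds for the pointwise limit $e^{-h_1/2}$.

For each continuous path of $\chi$,
\[
\sup_{|t|\le R}w_u(t)e^{\chi(t)}\to\sup_{|t|\le R}e^{\chi(t)-h_1(t)/2}.
\]
Here pointwise convergence gives the lower bound, while compactness and Condition \ref{C8} give the upper bound. Dominated convergence and (\ref{lip}) yield $\Lambda(w_u)\to P_q<\infty$, which proves (\ref{caseP}).

By (\ref{ell}), $h_1>0$ off the origin. So to restrict the supremum to $\mathcal C$, we need only find points of $\mathcal C$ tending to $0$ along which $h_1\to0$. Take $t\in\mathcal C$ and $\lambda>1$, and put $t_u=q(\lambda u)t/q(u)$. Then $h_u(t_u)\to\lambda^{-2}h(t)$, so $t_u$ is bounded by (\ref{bounds}). A limit point $t'$ satisfies $h(t')=\lambda^{-2}h(t)$ and, by Condition \ref{C8}, $h_1(t')\le\lambda^{-2}h_1(t)$. Letting $\lambda\to\infty$ gives the required points.

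Finally, if $q\,\mathcal C\subset\mathcal C$, each point of $\mathcal C$ eventually lies in $\K_c/q$. Fatou's lemma gives $\liminf\Lambda(w_u\ind_{\K_c/q})\ge P_q$, and Theorem \ref{general} applies to $\K_c$.
\end{proof}

\begin{proposition}\label{talagrand}
The following are equivalent:
\begin{itemize}
\item[(a)] $P(S;u)\sim\Psi(u)$;
\item[(b)] $f(x)/(1-r(x))\to\infty$ as $x\to0$;
\item[(c)] Condition \ref{C8} holds and $\K_0=\K_c=\varnothing$.
\end{itemize}
\end{proposition}

\begin{proof}
By (\ref{ell}), (c) implies (b). By Condition \ref{C4}, (b) implies (c) with $h_1=\infty$ off the origin; then $P_q=1$, and (a) follows. If (b) fails, there is a sequence (\ref{shell}) with $w_{v_n}(s_n)\ge c$. Then $\liminf\Lambda(w_{v_n})\ge\E\max(1,ce^{\chi(s)})>1$, so (a) fails.
\end{proof}

\subsection{General case.}

Let Conditions \ref{C5} and \ref{C6} hold, with $1\le\dim\K_0\le d-1$. Put
\[
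K_u=\K_0/q(u),\qquad v_u=w_u\ind_{K_u},\qquad v_u^\eta(t)=\sup_{|s-t|\le\eta}v_u(s),
\]
and let $L_s$ be the tangent space of $K_u$ at $s$. Call $s\in K_u$ \emph{$n$-flat} if the following two properties hold within the open ball of radius $n$ about $s$:
\begin{itemize}
\item $K_u$ coincides with a graph $\{s+z+\varphi(z):z\in L_s,\ |z|<n\}$, where $\varphi$ is a $C^2$ map into $L_s^\perp$, bounded by $1/n$ together with its first two derivatives;
\item $|w_u(t)/w_u(s)-1|\le1/n$ for $t\in K_u$.
\end{itemize}
The next condition says that the weight drops steeply off $K_u$, and that most of it sits at flat points.

\begin{condition}\label{C9}
(a) For every $\eta>0$, $\|(w_u-v_u^\eta)^+\|=o(\|w_u\|)$.

(b) For every $n$ there are Borel sets $G_u$ of $n$-flat points such that
\[
\|w_u\ind_{I_u}\|+\int_{I_u}w_u\,d\nu=o(\|v_u\|),
\]
where $I_u$ consists of the points of $K_u$ within distance $n$ of $K_u\setminus G_u$.
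\end{condition}

For $t\in\K_0$ let $\mathcal T_t$ be the tangent space of $\K_0$ at $t$, and let $J_u(t)$ be the Jacobian of the map $z\mapsto z/q(u)$ on $\mathcal T_t$. Define the Pickands density
\[
D_u(t)=H(\mathcal T_t/q(u))\,J_u(t).
\]

\begin{proposition}\label{manifold}
Under Condition \ref{C9}(a), $P(S;u)\sim P(\K_0;u)$. If Condition \ref{C9}(b) holds as well, then
\begin{equation}\label{caseM}
P(\K_0;u)\sim\Psi(u)\sum_i\int_{\K_{0i}}D_u(t)e^{-u^2f(t)}\,\nu(dt).
\end{equation}
\end{proposition}

\begin{proof}
Summing over cubes and using (\ref{tilt}), we get $\Lambda(v_u^\eta)\le\Lambda(v_u)+\omega(\eta)\|v_u\|$, where
\[
\omega(\eta)=\E\sup_{s\in Q_0,\,|t-s|\le\eta}|e^{\chi(t)}-e^{\chi(s)}|\to0\quad\text{as }\eta\to0 .
\]
With (a), (\ref{norm}) and (\ref{lip}), this gives $\Lambda(v_u)\sim\Lambda(w_u)\ge1$. In particular $0$ lies in the closure of $\K_0$, for otherwise $\|v_u\|\to0$. Theorem \ref{general} now gives the first claim.

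For the second, fix $T$ and $n>4T+\sqrt d$. We compute $\int\Lambda(v_u\theta_x)dx$ in the tubular coordinates
\[
x=s+y,\qquad s\in G_u,\quad y\in L_s^\perp,\quad|y|<T .
\]
They are one-to-one: if $s+y=s'+y'$, flatness gives $|s-s'|^2=\langle y-y',s'-s\rangle\le(T/n)|s-s'|^2$. Their Jacobian is $1+O(T/n)$. Let $U$ be the set they cover.

If $x$ is at distance less than $T$ from a point of $K_u\setminus I_u$, then $x$ has a nearest point in $K_u$, and that point lies in $G_u$. So $x\in U$. Hence the integral over the complement of $U$ is at most
\[
\int\Lambda(w_u\ind_{I_u}\theta_x)\,dx\le C\|w_u\ind_{I_u}\|=o(\|v_u\|).
\]
For $x=s+y\in U$, shift invariance gives
\begin{align*}
\Lambda(v_u\theta_x)&=\E\sup_{z\in L_s,\,|z|\le2T}w_u(s+z+\varphi(z))\,(\theta_ye^\chi)(z+\varphi(z))\\
&=w_u(s)\bigl(\Lambda(\ind_{L_s}\theta_y)+O(\epsilon_n)\bigr).
\end{align*}
Here and below $\epsilon_n$ denotes a quantity which depends only on $n$ and $T$ and tends to $0$ as $n\to\infty$. The last equality uses flatness, the uniform continuity of $\chi$ on balls, and (\ref{moment}). Integration over $y$ and $s$ gives $\int_{G_u}(H_T(L_s)+O(\epsilon_n))w_u\,d\nu$.

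Each unit cube contains a bounded volume of $G_u$, so $\int_{G_u}w_u\,d\nu\le C\|v_u\|$. By (\ref{local}), Lemma \ref{constants} and (b),
\[
\Bigl|\Lambda(v_u)-\int_{K_u}H(L_s)w_u(s)\,\nu(ds)\Bigr|\le(C/T+\epsilon_n+o(1))\|v_u\| .
\]
Let $u$, $n$ and $T$ tend to infinity in this order. By (\ref{norm}), $\Lambda(v_u)$ is equivalent to the integral, and the substitution $s=t/q(u)$ gives (\ref{caseM}).
\end{proof}

\begin{remark}\rm
In \cite{KP} the density is written in a moving frame. One takes an orthonormal basis $e_1,\dots,e_k$ of $\mathcal T_t$ and scales $p_j(u)$, chosen among the $q_i(u)$, such that $u^2(1-r(\sum_jp_jz_je_j))$ has a finite limit $h^t(z)$, positive for $z\ne0$. The density is then $H^t/\prod_jp_j$, where $H^t$ is the Pickands constant of $h^t$. This agrees with ours:
\[
D_u(t)\prod_jp_j(u)\to H^t .
\]
Indeed, the vectors $b_j(u)=p_je_j/q$ are bounded by (\ref{bounds}). Any limit point $b$ satisfies $h(\sum_jz_jb_j)=h^t(z)$, so its vectors are independent, and $H^t=H(\operatorname{span}b)\operatorname{vol}(b)$ by Lemma \ref{constants}. The left side above is the same continuous expression evaluated at $b(u)$.

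The density of \cite{KP} may thus be substituted in (\ref{caseM}) whenever this convergence is uniform in $t$. That is so on linear components, and on arbitrary components when all $q_i$ are equal. The form (\ref{caseM}) needs no such uniformity.
\end{remark}

\subsection{Main result}

\begin{theorem}\label{main}
Under Conditions \ref{C1}--\ref{C4}, relation (\ref{formula}) holds. If Conditions \ref{C5} and \ref{C6} also hold, it takes the following forms as $u\to\infty$.
\begin{itemize}
\item[(i)] If $\dim\K_0=d$ and Condition \ref{C7} holds, then $P(S;u)$ is given by (\ref{caseS}).
\item[(ii)] If $1\le\dim\K_0\le d-1$ and Condition \ref{C9} holds, then $P(S;u)\sim P(\K_0;u)$, and both are given by (\ref{caseM}).
\item[(iii)] If $\K_0=\varnothing$, $\K_c\ne\varnothing$ and Condition \ref{C8} holds, then $P(S;u)$ is given by (\ref{caseP}), with the supremum taken over $\mathcal C$. So is $P(\K_c;u)$, provided $q(u)\mathcal C\subset\mathcal C$ for large $u$.
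\item[(iv)] If $\K_0=\K_c=\varnothing$, then $P(S;u)\sim\Psi(u)$ if and only if Condition \ref{C8} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Combine Theorem \ref{general} with Propositions \ref{stationary}, \ref{manifold}, \ref{transition} and \ref{talagrand}, respectively.
\end{proof}

\section{Examples and discussion.}

\subsection{Variances satisfying the added conditions.}

\emph{A second scale.} Suppose that $u^2f(p(u)z)$ converges locally uniformly to a function positive off the origin, where $p(u)\to0$ and $p_i/q_i\to\infty$ for all $i$. The proof of Proposition \ref{power}, applied to $f$ and $p$, gives $u^2f(pz)\ge c|z|^{a'}$ for some $a'>0$ and all $|z|>1$ with $pz\in S$. Substituting $x=pz/q$ and using dominated convergence, we obtain Condition \ref{C7}.

\emph{The power model.} Let $q_i=u^{-2/\alpha_i}$ and $f(t)\sim\sum_ib_i|t_i|^{\beta_i}$ with $b_i,\beta_i>0$. Condition \ref{C8} holds term by term. If $\beta_i>\alpha_i$ for all $i$, the preceding example applies with $p_i=u^{-2/\beta_i}$.

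\emph{Curved ridges.} Let $S$ be a small ball about $0$, and let $q_i=u^{-2/\alpha}$ for all $i$. Let $\Gamma$ be the closed cone over a compact $C^2$ submanifold of the unit sphere without boundary, with $k=\dim\Gamma<d$. Take
\[
f(t)=|t|^\beta+\operatorname{dist}(t,\Gamma)^{\beta'},\qquad0<\beta'<\alpha<\beta .
\]
Then $\K_0$ is the part of $\Gamma\setminus\{0\}$ inside $S$. A point $s\in\Gamma$ nearest to $t$ has $|s|\le|t|$, so $w_u(t)\le v_u(s)\exp(-u^{2-2\beta'/\alpha}|t-s|^{\beta'})$. This gives Condition \ref{C9}(a). With $R_u=u^{2/\alpha-2/\beta}$ we have $v_u(s)=e^{-|s/R_u|^\beta}$ on $K_u$ and $\|v_u\|\asymp R_u^k$. The curvature of $\Gamma$ at $s$ is $O(1/|s|)$. So Condition \ref{C9}(b) holds with $G_u=\{s\in\Gamma:\eta_u\le|s|/R_u\le1/\eta_u\}$, where $\eta_u\to0$ slowly.

\subsection{Why conditions have to be added.}\label{counter}

Let $S$ be a small square centered at $0\in\R^2$, and let $X=\sqrt{1-2f}\,X_0$, where $X_0$ is homogeneous with covariance $r(t)=e^{-|t_1|-|t_2|}$. Then $q=(u^{-2},u^{-2})$ and $h(t)=|t_1|+|t_2|$. Conditions \ref{C1}--\ref{C6} hold in all the examples below, as does the entropy assumption of \cite{KP}. By Theorem \ref{general} and (\ref{norm}), $P(S;u)\asymp\|w_u\|\Psi(u)$.

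\emph{Case (i).} Take $f=t_1^4+t_2^4+|t_1t_2|^{2/3}$, so that $h_1\equiv0$. Since $w_u(t_1,0)=e^{-t_1^4/u^6}$ on $S/q$, we have $P(S;u)\ge cu^{3/2}\Psi(u)$. But $L_f(u^2)=O(u^{-3}\log u)$, so the right side of (\ref{caseS}) is only $O(u\log u)\Psi(u)$. This variance belongs to the family of Novikov \cite{novikov}, who found its exact asymptotics on a quadrant.

\emph{Case (ii).} Take $f=t_1^2+|t_2|$. Then $\K_0$ is the punctured first axis. Both $w_u$ and $e^\chi$ are products over the two coordinates, and the factors of $e^\chi$ are independent. With a two-sided Brownian motion $W$, Theorem \ref{general} gives
\[
\frac{P(S;u)}{P(\K_0;u)}\to\E\sup_{t\in\R}e^{\sqrt2W(t)-2|t|}>1 .
\]
Formula (\ref{caseM}) can fail too. Work in $\R^3$ with the analogous $r$, and add $|t_3|^{1/2}$ to the function $f$ of the previous example. Then $\K_0$ is the punctured plane $t_3=0$, on which that example applies.

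\emph{Cases (iii) and (iv).} Take $f=|t_2-t_1^2|^{1/4}+t_1^2$. Then $h_1=\infty$ off the origin, so $\K_0=\K_c=\varnothing$. However, $u^2f\le1$ on the arc $t_2=t_1^2$, $|t_1|\le1/u$, which after rescaling meets at least $u$ unit cubes. Hence $P(S;u)\ge cu\Psi(u)$. If $f$ is replaced by $\min(f,|t|)$, the same bound holds, while $h_1(t)=2|t|$. So (\ref{caseP}) fails as well.

The proviso on $\mathcal C$ in (iii) cannot be dropped either. Take $r(t)=e^{-|t_1|-|t_2|^{1/2}}$, $q=(u^{-2},2u^{-4})$ and $f=|t_2-t_1^2|^{1/4}+|t_1|$. Then $u^2f(qt)=u|2t_2-t_1^2|^{1/4}+|t_1|$. So Condition \ref{C8} holds, $\mathcal C$ is the punctured parabola $2t_2=t_1^2$, and $P_q>1$. But $\K_c/q$ lies on the parabola $4t_2=t_1^2$, and Theorem \ref{general} gives $P(\K_c;u)\sim\Psi(u)$.

In all these examples the correct asymptotics are given by (\ref{formula}).

\begin{thebibliography}{99}

\bibitem{AT} R. J. Adler, J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

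\bibitem{DHL} K. D\c{e}bicki, E. Hashorva, P. Liu. Extremes of Gaussian random fields with regularly varying dependence structure. \emph{Extremes} 20 (2017), 333--392.

\bibitem{DHR} K. D\c{e}bicki, E. Hashorva, T. Rolski. Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.

\bibitem{DY} A. B. Dieker, B. Yakir. On asymptotic constants in the theory of extremes for Gaussian processes. \emph{Bernoulli} 20 (2014), 1600--1619.

\bibitem{ehrhard} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53 (1983), 281--301.

\bibitem{KHP} E. Hashorva, S. Kobelkov, V. I. Piterbarg. On maximum of Gaussian process with unique maximum point of its variance. arXiv:1901.09753.

\bibitem{KSH} Z. Kabluchko, M. Schlather, L. de Haan. Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37 (2009), 2042--2065.

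\bibitem{KP} S. G. Kobelkov, V. I. Piterbarg. On maximum of Gaussian random field having unique maximum point of its variance. arXiv:1904.05563.

\bibitem{KPR} S. G. Kobelkov, V. I. Piterbarg, I. V. Rodionov. Correction to: On maximum of Gaussian random fields having unique maximum point of its variance. \emph{Extremes} 24 (2021).

\bibitem{lifshits} M. A. Lifshits. Tail probabilities of Gaussian suprema and Laplace transform. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 163--179.

\bibitem{novikov} S. Novikov. Extremes of Gaussian fields with a product term in the variance. arXiv:2605.22760.

\bibitem{pickands} J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145 (1969), 51--73.

\bibitem{book} V. I. Piterbarg. \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. Amer. Math. Soc., 1996.

\bibitem{manifolds} V. I. Piterbarg. High excursion probabilities for Gaussian fields on smooth manifolds. arXiv:2108.07473.

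\end{thebibliography}

\end{document}
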